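# Proximal Equilibrium Operators Need Depth $\log^2(1/\varepsilon)$ Until They Are Wide Enough for Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal equilibrium operators (PEOs), introduced by Kratsios, Neufeld and Schmocker, are neural operators that map a convex loss on a Hilbert space to an approximate minimizer. Each layer samples the loss on a fixed stencil translated to the current state. The number of sample points is the width. We ask how much depth a wider stencil can save, and we find a sharp threshold.

Put $\ell=\log_2(1/\varepsilon)$. For the original loss class under a non-negativity constraint, the least depth achieving error $\varepsilon$ is $\Theta(\ell^2)$ at every width between $C\ell$ and $2^{\alpha\ell^2}$, for each fixed $\alpha<3/2$. At width $2^{\alpha\ell^2}$ with $\alpha>3/2$, two layers suffice. We also prove bounds that hold at unlimited width, through a lower bound for convex minimization from arbitrary adaptive linear measurements. In particular, unconstrained PEOs need depth $\Omega(\ell^2/\log\ell)$ at every width and rank.

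**Keywords:** Operator Learning, Convex Optimization, Depth–Width Trade-offs, Oracle Complexity, Linear Information.

## 1. Introduction

Fix a convex penalty or constraint $f$ on a separable Hilbert space $X$. The object of study is the map

$$g\ \mapsto\ \operatorname*{argmin}_{x\in X}\ f(x)+g(x),$$

where $g$ ranges over smooth convex losses whose gradients have exponentially decaying coordinates. Kratsios, Neufeld and Schmocker [11] solve all of these problems with a single PEO, obtained by unrolling forward–backward splitting. For objective error $\varepsilon$, its rank and width are $O(\ell)$ and its depth is $O(1/\varepsilon)$, where $\ell=\log_2(1/\varepsilon)$.

That construction spends its width on one finite-difference gradient. The architecture allows much more, since a layer may sample the loss at any number of points, near or far. Its only restriction is that the shifts from the current state to these points are fixed before the loss is seen. This leads to our question: *how much depth can be saved by making the layers wider?*

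### 1.1 Main Contributions

Theorem 3.2 shows that width beyond order $\ell$ saves at most a constant factor, until the stencil is almost large enough to contain a near-minimizer of every loss. For the non-negativity constraint, the answer is as follows.

| Width $M$ | Least depth, over all ranks |
|---|---|
| $C\ell\le M\le 2^{\alpha\ell^2}$, with $\alpha<3/2$ fixed | $\Theta(\ell^2)$ |
| $M\ge 2^{\alpha\ell^2}$, with $\alpha>3/2$ fixed | at most $2$ |

The lower bound holds for a wide class of $f$, including $f=0$. Its proof hides a hard problem at the bottom of a thin, randomly oriented valley. Wherever a fixed stencil is placed, its points inside the valley lie close to an affine subspace of bounded dimension. We then show that revealing a whole such subspace per query does not improve the classical query complexity.

### 1.2 Secondary Contributions

Theorem 3.3 treats unlimited width. It shows that the collapse to constant depth requires rank $2^{\Omega(\ell^2)}$, and that no collapse occurs for $f=0$. It follows from Theorem 3.4, which concerns arbitrary randomized algorithms. For $e^{-d}\le\varepsilon\le d^{-C}$, minimizing a smooth convex function on $\mathbb R^d$ takes $\Omega(d^2\log(1/\varepsilon)/\log d)$ adaptive linear measurements, even when non-local measurements such as integrals are allowed. Proposition 3.5 shows that the threshold disappears once the shifts may depend on the input.

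### 1.3 Related Work

Lower bounds in operator learning usually concern worst-case operators of a given smoothness [12]. Here the operator is a specific one, for which [11] gives upper bounds only.

At high accuracy, convex minimization in dimension $d$ needs order $d\log(1/\varepsilon)$ gradient queries [17]; see [18] for sharp smooth and randomized versions. For exact function values, Kerger [10] proved a nearly quadratic deterministic bound, and Dorn et al. [4] proved randomized bounds of order up to $d^2$. Our losses have effective dimension of order $\ell$, so these results give no depth bound once the width exceeds order $\ell^2$. Parallel lower bounds [2, 3, 15] concern algorithms that choose their query points freely. By Proposition 3.5, no bound for such algorithms can imply Theorem 3.2.

Arbitrary linear measurements were studied for one-dimensional root finding by Sikorski [20] and for matrix problems by Kacham and Woodruff [9]. Quadratic losses cannot give Theorem 3.4, because they have only $O(d^2)$ coefficients.

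Several ideas in our proofs are borrowed. The resisting oracle builds on [15, 17], its smoothing follows [8], and Lemma 5.1 is a simple form of partial colouring [6, 14]. Hiding a signal in Gaussian noise is used in [9]. Lemma 5.7 combines the use of the smallest eigenvalue in [1] with conditioning on affine sections, which is also used in [4].

### 1.4 Organization of Paper

Section 2 recalls the model. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in Section 5.

## 2. Preliminaries

**Notation.** Let $(e_j)_{j\ge0}$ be an orthonormal basis of $X$. Let $E_d$ be the span of $e_0,\dots,e_{d-1}$, identified with $\mathbb R^d$, and let $P_d$ be the orthogonal projection onto it. Let $X_+$ be the cone of vectors with non-negative coordinates, and $\iota_{X_+}$ its convex indicator. The constants $c,C>0$ may change between occurrences and never depend on $\varepsilon$.

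**The Loss Class.** Fix $\lambda,r,D>0$ and a proper, lower semicontinuous, convex $f$. As in [11], $\mathcal X_\lambda(r)$ consists of the convex $g:X\to\mathbb R$ with $\lambda$-Lipschitz gradient such that

$$\|(I-P_d)\nabla g(x)\|^2\le r\,2^{-d/2}\qquad(x\in X,\ d\ge0).\tag{2.1}$$

In particular, $g$ is $\sqrt r$-Lipschitz. Let $\mathfrak G$ consist of all $g\in\mathcal X_\lambda(r)$ for which $f+g$ has a minimizer of norm at most $D$.

### 2.1 Proximal Equilibrium Operators

**Definition 2.1** (PEO [11]). A PEO of rank $R$, width $M$ and depth $L$ is a map $\mathcal G(g)=x_L$, where $x_0=0$ and

$$x_{t+1}=\gamma_tx_t+(1-\gamma_t)\,P_R\operatorname{prox}_{hf}\Big(A_tx_t+B_t\big(g(x_t+s_{t,m})\big)_{m=1}^M+b_t\Big).$$

Here $h>0$, $\gamma_t\in[0,1]$, $A_t\in\mathbb R^{R\times R}$, $B_t\in\mathbb R^{R\times M}$ and $b_t,s_{t,m}\in E_R$. None of them depends on $g$.

The *error* of $\mathcal G$ is $\sup_{g\in\mathfrak G}[(f+g)(\mathcal G(g))-\min(f+g)]$. We write $L^\star(\varepsilon,M)$ for the least depth of a PEO with error at most $\varepsilon$ and width at most $M$. Its rank, step size and weights are unrestricted.

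## 3. Main Guarantees

For $f=\frac\mu2\|\cdot\|^2$ with $\mu>0$, logarithmic depth suffices [11, Proposition 3.6]. Our lower bounds concern the opposite situation.

**Assumption 3.1** (Flat Minimum). There is $a>0$ such that, for all large $d$, the set $\{x\in E_d\cap\operatorname{argmin}f:\|x\|\le D\}$ contains a $d$-dimensional ball of radius $d^{-a}$. We denote its centre by $o_d$.

This holds for $f=0$ and for $f=\iota_{X_+}$. It also holds for the capital constraint $0\le\langle x,e_0\rangle\le C$ in the hedging example of [11].

### 3.1 The Main Result: A Sharp Width Threshold

**Theorem 3.2** (Width Threshold). *The following hold for all sufficiently small $\varepsilon$.*

*(i) Under Assumption 3.1, for each fixed $\alpha<3/2$,*
$$L^\star(\varepsilon,M)\ge c_\alpha\ell^2\qquad\text{whenever } M\le2^{\alpha\ell^2}.$$

*(ii) For $f=\iota_{X_+}$, we have $L^\star(\varepsilon,M)\le C\ell^2$ whenever $M\ge C\ell$. Moreover, $L^\star(\varepsilon,M)\le2$ whenever $\log_2M\ge\frac32\ell^2+C\ell\log\ell$.*

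Above the threshold, the rank becomes the obstacle.

**Theorem 3.3** (Unlimited Width). *Under Assumption 3.1, for small $\varepsilon$, every PEO with error at most $\varepsilon$ satisfies*
$$LR\ge c\,\frac{\ell^3}{\log\ell}\qquad\text{and}\qquad L\,(\ell+\log R)\ge c\,\ell^2.$$
*If $f=0$, then $L\ge c\,\ell^2/\log\ell$ at every rank and width.*

The reason is that a layer of any width extracts only $R$ linear functionals of the loss. Let $\mathcal F_d$ be the class of convex $1$-Lipschitz functions on $\mathbb R^d$ with $1$-Lipschitz gradient and a minimizer in the unit ball. A *linear scheme* proceeds in rounds. In each round it chooses linear functionals, using earlier answers and a random seed, and receives their exact values at $g$. Its decision rules are Borel and are defined for all answers.

**Theorem 3.4** (Linear Measurements). *Let $d\ge3$. Suppose a linear scheme makes $N$ measurements in $L$ rounds, where $1\le L\le N$, and returns an $\varepsilon$-minimizer of each $g\in\mathcal F_d$ with probability at least $1/2$. Then, for an absolute constant $C$,*
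$$\log\frac1\varepsilon\le C\Big(1+\frac N{d^2}\Big)\log(dN),\tag{3.1}$$
$$\log\frac1\varepsilon\le CL\Big(1+\frac{\log N}d\Big)+C\log d.\tag{3.2}$$

### 3.2 Discussion

**Where Does $3/2$ Come From?** By smoothness, it is enough to locate a coordinate to within about $\sqrt\varepsilon$. By (2.1), it is also enough to locate coordinate $j$ to within about $\varepsilon2^{j/4}$. The binary logarithm of the size of the resulting grid is

$$\sum_{0\le j<4\ell}\min\Big\{\frac\ell2,\ \ell-\frac j4\Big\}=\frac32\ell^2+O(\ell).\tag{3.3}$$

**Is the Fixed Stencil Responsible?** Yes. The proof of Theorem 3.2(i) uses no other feature of the architecture. Without this restriction, the trade-off is gradual.

**Proposition 3.5** (Input-Dependent Shifts). *Let $f=\iota_{X_+}$. For every $L\ge1$, a deterministic algorithm achieves error $\varepsilon$ on $\mathfrak G$ in $L$ rounds, with at most $2^{C(\ell+\ell^2/L)}$ evaluations of $g$ per round.*

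At width $2^{\ell^2}$, for example, freely chosen points need $O(1)$ rounds, whereas fixed stencils need $\Omega(\ell^2)$.

**What Remains Open?** We do not control the rank in Theorem 3.2(ii), and we give no matching PEO for $f=0$. As statements about linear measurements, the bounds of Theorem 3.3 are nearly optimal. The second is matched by Proposition 3.5. The first is within a factor $\log\ell$ of the cutting-plane method in Section 5.3, and we do not know whether this factor can be removed.

## 4. Conclusion

In a PEO, width and depth do not trade gradually. Under the non-negativity constraint, the optimal depth stays at order $\log^2(1/\varepsilon)$ from logarithmic width up to nearly the cost of exhaustive search, and then drops to a constant. At polynomial width, substantially fewer layers require a stencil whose shape adapts to the loss.

## 5. Proofs of the Depth Bounds

### 5.1 A Resisting Oracle for Affine Subspaces

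**Lemma 5.1** (Unit Vectors Inside Slabs). *Let $k\ge16$, and let finitely many $b_i\in\mathbb R^k$ satisfy $\sum_i|b_i|^2\le k^2/32$. Put $\Phi(v)=\sum_i\langle v,b_i\rangle^2$. Every subspace $W$ of dimension at least $3k/4$ contains a unit vector $a$ with $\max_i|\langle a,b_i\rangle|\le1$ and $\Phi(a)\le k/16$.*

*Proof.* Maximize $|a|$ over $a\in W$ subject to $|a|\le1$, $\max_i|\langle a,b_i\rangle|\le1$ and $\Phi(a)\le k|a|^2/16$. Suppose the maximum is less than $1$. At most $k/16$ slab constraints are tight.

Consider the vectors in $W$ that are orthogonal to the tight $b_i$, orthogonal to $a$, and $\Phi$-orthogonal to $a$. They form a subspace of dimension at least $k/2$. Since $\operatorname{tr}\Phi\le k^2/32$, it contains a unit vector $v$ with $\Phi(v)\le k/16$. For small $t>0$, the vector $a+tv$ is feasible and longer than $a$, a contradiction. ∎

**Lemma 5.2** (Subspace Queries). *For integers $K,n\ge1$, put*
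$$k=4(K+3)n,\qquad\beta=\frac1{256(K+1)},\qquad\varrho=\frac{\beta^n}n.$$
*Let $\mathcal H$ be the class of convex $1$-Lipschitz functions $F\ge0$ on $\mathbb R^k$ with a zero of norm at most $\sqrt k$. A query names an affine subspace of dimension at most $K$, and returns $F$ on its $\varrho$-neighbourhood. For every deterministic strategy with $n^2$ queries, some $F\in\mathcal H$ satisfies $F\ge\beta^{2n}$ on all queried subspaces.*

*Proof.* *Directions.* Divide the queries into stages $j=0,\dots,n-1$, and call those of stage $j$ $Y_{j,1},\dots,Y_{j,n}$. In each stage we choose orthonormal vectors $a_{j,1},\dots,a_{j,n}$. We put
$$u_j=\sum_ta_{j,t},\qquad c_0=0,\qquad c_{j+1}=c_j-\beta^ju_j.$$
Let the list $\mathcal E_j$ contain the $a_{j,t}$, the vector $u_j/\sqrt n$, and an orthonormal basis of each $\operatorname{span}(Y_{j,t}-c_j)$. It has at most $k$ members.

In stage $j$, put $b_e=\sqrt k\,8^{i-j}e$ for $e\in\mathcal E_i$ and $i<j$. Then $\sum_e|b_e|^2\le k^2/63$. On receiving $Y_{j,t}$, let $u=\sum_{t'<t}a_{j,t'}$. Choose $a_{j,t}$ by Lemma 5.1, among the vectors that are $\Phi$-orthogonal to $u$ and orthogonal to the following:

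- the sets $Y_{j,t'}-c_j$ for $t'\le t$;
- the vectors $a_{j,t'}$ for $t'<t$;
- every $b_e$ with $|\langle u,b_e\rangle|\ge\sqrt k$.

By $\Phi$-orthogonality, $\Phi(u)\le nk/16$, so the last group has at most $n$ members. The total codimension is at most $(K+3)n=k/4$, as required.

Each $\langle u,b_e\rangle$ changes by at most $1$ per step, and stops changing once its modulus reaches $\sqrt k$. Hence, for $e\in\mathcal E_i$ and $i<j$,
$$|\langle a_{j,t},e\rangle|\le\frac{8^{j-i}}{\sqrt k},\qquad|\langle u_j,e\rangle|\le2\cdot8^{j-i}.\tag{5.1}$$

*The function.* Let $F$ be the maximum of $0$ and all the pieces
$$p_{j,0}(y)=\frac{\beta^j|y-c_j|}{\sqrt k}-\beta^{2j},\qquad p_{j,t}(y)=\beta^j\langle a_{j,t},y-c_j\rangle+\beta^{2j}\Big(\frac12-\frac t{4n}\Big).$$
We have $|c_n-c_j|\le2\beta^j\sqrt n\le\beta^j\sqrt k$. By (5.1),
$$\langle a_{j,t},c_n-c_j\rangle\le-\beta^j\Big(1-2\sum_{m\ge1}(8\beta)^m\Big)\le-\frac{\beta^j}2.$$
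Thus $F(c_n)=0$ and $F\in\mathcal H$.

*Consistency.* We answer the query $Y_{j,t}$ with the maximum of $0$ and the pieces up to $p_{j,t}$. We must check that later pieces do not change this answer.

Let $y\in Y_{j,t}$ and $z=|y-c_j|/(\beta^j\sqrt k)$. Then
$$q(y):=\max\{p_{j,0}(y),p_{j,t}(y)\}\ge\beta^{2j}\max\{z-1,\tfrac14\}\ge\beta^{2j}\,\frac{z+2}{13}.$$
For $t'>t$, orthogonality gives $p_{j,t'}(y)\le p_{j,t}(y)-\beta^{2j}/(4n)$.

For a later stage $j+m$, write $y-c_{j+m}=(y-c_j)+\sum_{i=j}^{j+m-1}\beta^iu_i$. Then (5.1) gives
$$|\langle a_{j+m,t'},y-c_{j+m}\rangle|\le8^m\beta^j\big(\sqrt{K+1}\,z+1\big).$$
Also $|y-c_{j+m}|\le\beta^j\sqrt k\,(z+1)$. So every piece of that stage is at most $8\beta(K+1)\beta^{2j}(z+2)\le q(y)/2$ at $y$.

All later pieces therefore lie at least $\beta^{2j}/(8n)$ below $q$ on $Y_{j,t}$. These pieces and $q$ are $\beta^j$-Lipschitz, so the domination persists to distance $\beta^j/(16n)\ge\varrho$. Finally, $F\ge q\ge\beta^{2n}$ on $Y_{j,t}$. ∎

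### 5.2 The Hidden Valley

*Proof of Theorem 3.2(i).* We may assume $\alpha>0$. Fix $\alpha'\in(\alpha,3/2)$ and $K\ge1$ with $(K+2)\alpha<(K+1)\alpha'$. Put $n=\lfloor\tau\ell\rfloor$, where $\tau>0$ is a small constant depending on $\alpha'$ and $K$. Take $k,\beta,\varrho,\mathcal H$ from Lemma 5.2. For small $\tau$, we have $k\le\ell$ and $\beta^{-2n}\le2^{\ell/4}$.

Consider a PEO with $M\le2^{\alpha\ell^2}$ and $L<n^2$. We show that its error exceeds $\varepsilon$.

*The losses.* Put $d=\lceil4\ell\rceil$ and $\rho=d^{-a-2}$. Introduce coordinates by $P_dx=o_d+\rho\,(y,w)$, where $y\in\mathbb R^k$ and $w=(w_j)_{k\le j<d}$. Put
$$\kappa_j=\min\{\sqrt\varepsilon,\,2^{-j/4}\},\qquad\mu=3\varepsilon\beta^{-2n}.$$
We will choose vectors $v_j\in\mathbb R^k$ with $|v_j|\le2\sqrt k$. For $F\in\mathcal H$, define
$$g_0(x)=\max\Big\{\mu F(y),\ \ 2\mu(|y|-\sqrt k),\ \ \max_j\rho^2\kappa_j|w_j-\langle v_j,y\rangle|\Big\},$$
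$$g(x)=\min_{x'}\Big\{g_0(x')+\frac\lambda2\|x-x'\|^2\Big\}.$$

The subgradients of the term indexed by $j$ lie in $E_{j+1}$ and have norm at most $3\sqrt k\rho\kappa_j=o(\kappa_j)$. Those of the first two terms lie in $E_k$ and have norm at most $2\mu/\rho=o(\sqrt\varepsilon)$, where $\sqrt\varepsilon\le2^{-k/4}$. Hence all subgradients of $g_0$ satisfy the bounds in (2.1) and have norm $o(\sqrt\varepsilon)$.

The Moreau envelope $g$ has a $\lambda$-Lipschitz gradient whose values are subgradients of $g_0$. So $g\in\mathcal X_\lambda(r)$. Moreover, $0\le g\le g_0\le g+\varepsilon$, and $g(x)$ is determined by the values of $g_0$ within distance $\sqrt\varepsilon$ of $x$.

Let $y$ be a zero of $F$ with $|y|\le\sqrt k$, and put $w_j=\langle v_j,y\rangle$. Then $|(y,w)|\le d^2$, so $g$ vanishes at a point of the ball in Assumption 3.1. Thus $g\in\mathfrak G$, and the objective error at any $x$ is at least $g(x)$.

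*Informative samples.* Since $F(y)\le|y|+\sqrt k$, the function $g_0$ does not depend on $F$ outside the valley
$$|y|\le3\sqrt k,\qquad\rho^2\kappa_j|w_j-\langle v_j,y\rangle|\le4\sqrt k\,\mu\quad(k\le j<d).$$
Call a point *informative* if it is within distance $\sqrt\varepsilon$ of this set. At all other points, $g$ does not depend on $F$. Since $\sqrt\varepsilon\le\varepsilon/\kappa_j$, informative points satisfy
$$|w_j-\langle v_j,y\rangle|\le\delta_j:=\ell^C\beta^{-2n}\varepsilon/\kappa_j.\tag{5.2}$$
By (3.3), for small $\tau$ and then small $\varepsilon$,
$$\log_2\prod_{j=k}^{d-1}\frac{4\delta_j}\varrho\le-\frac32\ell^2+\frac{k\ell}2+3dn\log_2\frac1\beta+O(\ell\log\ell)\le-\alpha'\ell^2.\tag{5.3}$$

*Choice of the valley.* We claim that the $v_j$ can be chosen with the following property. For every layer and every state, the $y$-coordinates of the informative sample points lie within $\varrho/2$ of an affine subspace of dimension at most $K$.

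If this fails, we can greedily select $K+2$ informative sample points of one layer, so that each $y$-coordinate after the first is at distance more than $\varrho/2$ from the affine hull of its predecessors. Subtract the first point from the others, and call the differences $(y^i,w^i)$ for $1\le i\le K+1$. These differences depend only on the shifts, since the state cancels. By (5.2),
$$|w^i_j-\langle v_j,y^i\rangle|\le2\delta_j\qquad\text{for all }i,j.\tag{5.4}$$

Draw the $v_j$ as independent standard Gaussian vectors, and fix a tuple of shifts with this separation property. Given the products $\langle v_j,y^{i'}\rangle$ for $i'<i$, the product $\langle v_j,y^i\rangle$ is Gaussian with standard deviation at least $\varrho/2$. So each condition in (5.4) has conditional probability at most $4\delta_j/\varrho$. By (5.3), the probability that some such tuple satisfies (5.4) is at most
$$LM^{K+2}\,2^{-(K+1)\alpha'\ell^2}=o(1).$$
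Also $\mathbb P(\max_j|v_j|>2\sqrt k)\le de^{-k/2}=o(1)$. This proves the claim.

*Conclusion.* Since $\sqrt\varepsilon/\rho\le\varrho/2$, one query of Lemma 5.2 determines all samples of a layer. We simulate the PEO in this way, and spend one further query on the $y$-coordinate of its output. This takes at most $n^2$ queries. For some $F\in\mathcal H$, we therefore have
$$g(\mathcal G(g))\ge\mu\beta^{2n}-\varepsilon=2\varepsilon.\qquad∎$$

### 5.3 Matching Upper Bounds

In this subsection $f=\iota_{X_+}$, so the activation is the coordinatewise ReLU. Put
$$\epsilon=\varepsilon/\ell^2,\qquad d=\lceil4\log_2(1/\epsilon)\rceil,\qquad Q=\{x\in X_+\cap E_d:\|x\|\le D\}.$$
Projecting a minimizer onto $E_d$ and using (2.1) gives $\min_Qg\le\min_{X_+}g+O(\epsilon)$ for every $g\in\mathfrak G$.

**Lemma 5.3** (Realization of Continuous Rules). *Fix $s_1,\dots,s_M\in E_d$ and continuous maps $\Phi_t$ with values in $X_+\cap E_d$. Consider the recursion*
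$$x_0=0,\qquad z_t=\big(g(x_t+s_m)-g(x_t+s_1)\big)_m,\qquad x_{t+1}=\Phi_t(z_0,\dots,z_t).$$
*The map $g\mapsto x_T$ is a uniform limit on $\mathfrak G$ of PEOs with width $M$, depth $2T$ and outputs in $X_+$.*

*Proof.* The losses are $\sqrt r$-Lipschitz, so all $z_t$ lie in a fixed cube, whatever the sampling centres are. Approximate each $\Phi_t$ uniformly on the relevant product of cubes by a ReLU network with one hidden layer [13].

Use two PEO layers per step, with zero gates. The first samples $g$. It stores the hidden units and the entries of $z_0,\dots,z_t$, shifted to be non-negative, in coordinates beyond $d$. All stored values are multiplied by a small $\nu>0$. The second layer copies the stored $z$-values, and writes the positive part of the network's output into the first $d$ coordinates.

Taking the positive part does not increase the approximation error, and the stored values move the next sampling centre by $O(\nu)$. The $\Phi_t$ are uniformly continuous on the cubes, and the losses are uniformly Lipschitz. Induction on $t$ gives uniform convergence as $\nu$ and the approximation errors tend to zero. ∎

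*Proof of Theorem 3.2(ii).* *Logarithmic width.* We use a continuous version of the centre-of-gravity method, with the output chosen by an accuracy certificate as in [16].

Start with $Q_1=Q$. Let $x_t$ be the centroid of $Q_t$. Let $a_t$ be a finite-difference approximation to $P_d\nabla g(x_t)$ with error at most $\epsilon$, which takes $d+1$ samples. Put
$$Q_{t+1}=\{y\in Q_t:\langle a_t,y-x_t\rangle\le(\epsilon-|a_t|)_+\}.$$
By Grünbaum's inequality [7], each side of a hyperplane through the centroid contains at least a fraction $1/e$ of the volume. So every $Q_t$ has positive volume. The indicator of $Q_t$ converges almost everywhere when the data converge, including at $a_t=0$, where the cut is slack. Hence the centroids depend continuously on the data.

Take $T=O(\ell^2)$ with $(1-1/e)^T<\epsilon^d$. We claim that
$$\max_{y\in Q}\min_{1\le t\le T}\langle a_t,x_t-y\rangle\le C\epsilon.\tag{5.5}$$
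This is clear if some $|a_t|\le\epsilon$. Otherwise all cuts are central, and $\operatorname{vol}Q_{T+1}<\epsilon^d\operatorname{vol}Q$. For each $y\in Q$, some point of $(1-\epsilon)y+\epsilon Q$ then violates a cut, which gives (5.5).

Let $\omega$ be the unique probability vector minimizing
$$\max_{y\in Q}\sum_t\omega_t\langle a_t,x_t-y\rangle+\epsilon|\omega|^2.$$
It depends continuously on the data. By (5.5) and the minimax theorem, the minimum is $O(\epsilon)$. Convexity gives $g(\sum_t\omega_tx_t)\le\min_Qg+O(\epsilon)$. Lemma 5.3 now yields a PEO of width $d+1$ and depth $2T+2$.

*Depth two.* Take a product grid in $[0,D]^d$, including the endpoints, with spacing at most $\delta_j=\max\{\sqrt\epsilon,\epsilon2^{j/4}\}$ in coordinate $j$. By (3.3), it can be chosen with $2^{\frac32\ell^2+O(\ell\log\ell)}$ points $s_m$.

Round a minimizer of $g$ over $Q$ to the grid one coordinate at a time, always moving in a direction of non-positive derivative. Step $j$ increases $g$ by at most
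$$\min\{\lambda\delta_j^2/2,\ \sqrt r\,2^{-j/4}\delta_j\}=O(\epsilon).$$
So some grid point has error $O(d\epsilon)=o(\varepsilon)$. Sample the whole grid, and average its points with weights proportional to $(\min_ig(s_i)+\epsilon-g(s_m))_+$. By convexity, the result has error $o(\varepsilon)$. Apply Lemma 5.3 with $T=1$. ∎

*Proof of Proposition 3.5.* Let $x^*$ minimize $g$ over $Q$, with value $g^*$. Write $Q(t)=\{x\in Q:g(x)\le t\}$, and put $\eta=\epsilon^{1/L}/2$. We maintain a level $t$ and a known convex body $P$ with
$$P\subseteq Q(t)\subseteq2P-P.$$
Initially $P=Q$ and $t=g(0)+\sqrt rD+1$. The value $g(0)$ is read in the first round.

By averaging over $p\in P$, some $Z=(P-p)\cap(p-P)$ has volume at least $2^{-d}\operatorname{vol}P$. Evaluate $g$ on a maximal subset $S\subseteq Q\cap(2P-P)$ that is $\eta/4$-separated in the norm with unit ball $Z$. The sets $s+\eta Z/8$ have disjoint interiors and lie in $p+3(P-P)$. Since $\operatorname{vol}(P-P)\le4^d\operatorname{vol}P$ [19], we get $|S|\le(192/\eta)^d$. Put
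$$t'=(1-\eta)\min_Sg+\eta t,\qquad P'=\operatorname{conv}(S\cap Q(t')).$$

Let $z=(1-\eta)x^*+\eta p$. On the set $z+\eta Z$, which meets $S$, we have $g\le g^*+\eta(t-g^*)$. Hence $t'-g^*\le2\eta(t-g^*)$ and $z+\eta Z\subseteq Q(t')$.

For $y\in Q(t')$, the point $x=(y+z)/2$ satisfies $x+\eta Z/2\subseteq Q(t')$. Every closed half-space with $x$ on its boundary contains a translate of $\eta Z/4$ inside this set, and so contains a point of $S\cap Q(t')$. Thus $x\in P'$. Taking $y=z$ gives $z\in P'$, and therefore $y\in2P'-P'$.

This restores the invariant. After $L$ rounds, $t-g^*=O(\epsilon)$, and we return any point of $P$. ∎

### 5.4 Hiding Fine Scales from Linear Measurements

Constants are absolute from here until the proof of Theorem 3.3. A non-local functional sees all scales at once. To hide the fine structure near the minimizer, we place Gaussian decoys at every other location where it could have been.

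**Lemma 5.4** (Overwriting Gaussian Coordinates). *Let $\zeta$ be a standard Gaussian vector. Obtain $\zeta'$ by replacing its coordinates in a set $S$ with a fixed vector $b$. An algorithm makes at most $N$ adaptive linear measurements. Let $U$ be the span of its measurement vectors on input $\zeta$, and let $\Pi_S,\Pi_U$ be the orthogonal projections. For $0<\omega\le1/2$, the total variation distance between its answer sequences on $\zeta$ and $\zeta'$ is at most*
$$\mathbb P(\|\Pi_S\Pi_U\|>\omega)+\omega(N+|b|^2).$$

*Proof.* Orthonormalize the measurements. Replace redundant ones with measurements of additional independent Gaussian coordinates, so that there are exactly $N$. On input $\zeta$, the answer vector $z$ is standard Gaussian.

Let the rows of $W=W(z)$ be the restrictions of the measurement vectors to $S$. Given the earlier answers, each answer has the same conditional law as under the corresponding non-adaptive design. Multiplying these conditional densities, we see that on $\{\|W\|\le\omega\}$ the density under $\zeta'$ is that of $\mathcal N(Wb,I-WW^\top)$ at $z$. Since $\det(I-WW^\top)\le1$, the log-likelihood ratio is at least
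$$\frac{|z|^2}2-\frac{(|z|+\omega|b|)^2}{2(1-\omega^2)}\ge-\omega(|z|^2+|b|^2).$$
Now use $1-e^{-t}\le t$ and integrate. ∎

Let $\theta$ be a random vector, and let $\pi(\theta)$ be a letter in a finite alphabet. Call $(\theta,\pi)$ *$(k,p)$-hard* if no algorithm making $k$ adaptive linear measurements of $\theta$ outputs $\pi(\theta)$ with probability greater than $p$.

Take independent copies $\theta_0,\dots,\theta_J$, and form the words $v_j=(\pi(\theta_0),\dots,\pi(\theta_{j-1}))$. Consider a random vector $\xi$ with one block of coordinates for each word of length at most $J$. For each $j$, the block of $v_j$ is *planted*: it is a function of $\theta_0,\dots,\theta_j$ that is affine in $\theta_j$. All other coordinates are independent standard Gaussians. A *phase* consists of at most $k$ adaptive measurements followed by one non-adaptive batch.

**Lemma 5.5** (Hidden Path). *Suppose the planted blocks have norm at most $\mathsf B$, where $\mathsf B\ge1$, and $(\theta,\pi)$ is $(k,p)$-hard with $p\le(10JN\mathsf B)^{-5}$. An algorithm making $N$ linear measurements of $\xi$ in $J$ phases outputs $\pi(\theta_J)$ with probability at most $1/10$.*

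*Proof.* Fix the seed. Let $\mathbb P_j$ be the law in which only $v_0,\dots,v_j$ are planted. Let $Z_j$ denote the answers of the first $j$ phases. Let $\Delta_j$ be the largest total variation distance between the laws of $(\theta_0,\dots,\theta_J,Z_j)$ under $\mathbb P_{j-1}$ and under $\mathbb P_i$, for $i\ge j$. Then $\Delta_0=0$. Under $\mathbb P_{j-1}$, the variable $\theta_j$ is independent of $(\theta_{<j},Z_j)$.

Restrict the measurement vectors of the first $j+1$ phases to words of length greater than $j$, and let $U$ be their span. Let $\Pi_m$ project onto the blocks whose $(j+1)$-st letter is $m$. Call $m$ *heavy* if $\|\Pi_m\Pi_U\|>\omega$. Since $\sum_m\|\Pi_m\Pi_U\|_F^2\le N$, there are at most $N/\omega^2$ heavy letters. They are determined by $Z_j$ and the adaptive answers of phase $j+1$.

Under $\mathbb P_j$, condition on $Z_j$ and all the $\theta_i$. The unplanted part $\zeta$ is then a standard Gaussian conditioned on a system $G\zeta=q$. Here $G$ is determined by $(\theta_{<j},Z_j)$, and $q$ is an affine function of $\theta_j$ determined by the same data. We may therefore write
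$$\zeta=G^+q+(I-G^+G)\tilde\zeta,$$
where $G^+$ is the pseudoinverse and $\tilde\zeta$ is a fresh standard Gaussian. With $(\theta_{<j},Z_j,\tilde\zeta)$ fixed, the adaptive measurements of phase $j+1$ are affine measurements of $\theta_j$.

At a cost $\Delta_j$, replace the law of $(\theta_{\le j},Z_j)$ by its law under $\mathbb P_{j-1}$. The fixed data then become independent of $\theta_j$. Applying hardness to a uniformly chosen heavy letter gives
$$\mathbb P_j\big(\pi(\theta_j)\text{ is heavy}\big)\le\Delta_j+pN/\omega^2.$$

All later planted words have $(j+1)$-st letter $\pi(\theta_j)$. Apply Lemma 5.4 conditionally on all the $\theta_i$ and all blocks of words of length at most $j$. This gives
$$\Delta_{j+1}\le\Delta_j+pN/\omega^2+\omega(N+J\mathsf B^2).$$
Take $\omega=1/(20J(N+J\mathsf B^2))$. The success probability is at most
$$\Delta_J+p\le\tfrac1{20}+1601\,pJ^5N^3\mathsf B^4\le\tfrac1{10}.\qquad∎$$

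We now turn coordinates into convex functions. Let $H(x)=|x|^2/2$ on the unit ball, and $H(x)=|x|-1/2$ outside it.

**Lemma 5.6** (Convex Decoys). *Suppose there are $\mathsf n$ coordinates, and coordinate $i$ carries a $C^{1,1}$ function $\Psi_i$ compactly supported in the open unit ball. Let $g^\circ=H+\sum_i\alpha_i\Psi_i$. Here $\alpha$ vanishes outside the planted blocks, and its planted blocks are as above, with norm at most $\mathsf m$. Assume that, for some $\mathsf m\ge1$ and $0<\varrho\le1$:*

*(a) $\sum_i\|\nabla^2\Psi_i\|\le\mathsf m$ and $\mathsf m^{-1}I\preceq\nabla^2g^\circ\preceq\mathsf mI$ almost everywhere in the unit ball;*

*(b) the minimizer $x^\circ$ of $g^\circ$ has norm at most $1/2$ and lies outside the support of every unplanted $\Psi_i$;*

*(c) realizations with different $\pi(\theta_J)$ have minimizers at least $\varrho$ apart.*

*Put $\Xi=\sqrt{2\log(20\mathsf n)}$, and suppose $(\theta,\pi)$ is $(k,p)$-hard with $p\le(20JN\mathsf m^3\Xi)^{-5}$. Then every scheme as in Theorem 3.4 that uses $J$ phases has $\varepsilon\ge\varrho^2/(64\mathsf m^2)$.*

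*Proof.* Put $\nu=1/(2\mathsf m^2\Xi)$ and $g=H+\nu\sum_i\xi_i\Psi_i$, where the planted coordinates of $\xi$ are $\alpha_i/\nu$. With probability at least $9/10$, all Gaussian coordinates have modulus at most $\Xi$. On this event, the Hessian of $g$ lies between $I/(2\mathsf m)$ and $2\mathsf mI$ in the unit ball, and $g$ is minimized at $x^\circ$. Hence $g/(4\mathsf m)\in\mathcal F_d$.

If $\varepsilon<\varrho^2/(64\mathsf m^2)$, every $\varepsilon$-minimizer of $g/(4\mathsf m)$ is at distance less than $\varrho/2$ from $x^\circ$. By (c), it determines $\pi(\theta_J)$. The scheme would then find this letter with probability at least $9/20$, contradicting Lemma 5.5 with $\mathsf B=\mathsf m/\nu$. ∎

### 5.5 The Bounds at Unlimited Width

**Lemma 5.7** (A Single Quadratic). *Let $d\ge3$ and $0\ne b\in\mathbb R^d$. Let $A$ be uniform on the set of $d\times d$ positive semidefinite matrices of trace one. An algorithm makes $\binom d2-2$ adaptive linear measurements of $A$ and outputs $y$ with $|y|\le1$. Then, for $\zeta>0$,*
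$$\mathbb P(|Ay-b|\le\zeta)\le d^{7/2}\zeta/|b|.$$

*Proof.* The set of matrices has dimension $q=\binom{d+1}2-1$. Its subset $\{\lambda_{\min}\ge t\}$ is a homothetic copy with ratio $1-dt$. Hence $\mathbb P(\lambda_{\min}\le t)\le d^3t$.

Measure also the $d$ entries of $Ay$. Orthonormalize and pad to obtain exactly $q-1$ independent measurements. Their answers determine the event $E=\{|Ay-b|\le\zeta\}$. By repeated use of Fubini's theorem, $A$ is conditionally uniform on a chord $[A_0,A_1]$ whose endpoints are singular. Testing against a kernel vector of $A_0$ gives $\lambda_{\min}((1-t)A_0+tA_1)\le t$. Therefore
$$t\,\mathbb P(E)\le\mathbb P(E,\ \lambda_{\min}\le t).$$

On the last event, a unit eigenvector $v$ for $\lambda_{\min}$ satisfies $|\langle v,b\rangle|\le\zeta+t$. By orthogonal invariance, its direction is uniform and independent of the eigenvalues. So the right side is at most $d^3t\cdot\sqrt d\,(\zeta+t)/|b|$. Divide by $t$ and let $t\downarrow0$. ∎

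*Proof of Theorem 3.4.* Fix a smooth radial cutoff $\psi$ that equals $1$ for $|z|\le3$ and $0$ for $|z|\ge4$. To *transplant* a function $F$ by a map $T(z)=c+sz$ means to form $s^2F\circ T^{-1}$. This preserves Hessian bounds.

*Proof of (3.2).* Fix a small absolute constant $\alpha_0\le1/4$, and let $\eta\le\alpha_0$. The alphabet is a maximal $2\eta$-separated subset of the ball of radius $\alpha_0$. Let $\theta$ be a uniform letter and $\pi(\theta)=\theta$. This pair is $(0,p)$-hard with $p=(2\eta/\alpha_0)^d$. Take $J=L$.

For a word $v=(m_1,\dots,m_j)$, put $T_v(z)=\sum_i\eta^{i-1}m_i+\eta^jz$. The images of the open unit ball are nested along words and disjoint at each length. The block of $v$ carries the $d$ functions $\psi(5z)z_i$, transplanted by $T_v$. At $v_j$ we plant $-\psi(5z)\langle\theta_j,z\rangle$.

On $\{|z|\le1/2\}$, this term changes $|z|^2/2$ into $|z-\theta_j|^2/2$ plus a constant. Its Hessian is $O(\alpha_0)$ and vanishes on the next ball of the path. Hence $I/2\preceq\nabla^2g^\circ\preceq2I$ in the unit ball, and $x^\circ=\sum_{j\le J}\eta^j\theta_j$. Conditions (a)–(c) of Lemma 5.6 hold with
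$$\mathsf m=CdL,\qquad\varrho=\eta^{L+1},\qquad\log\mathsf n\le CdL\log(1/\eta).$$
Since $L\le N$, the condition on $p$ follows from $(2\eta/\alpha_0)^d\le(CdN\log(1/\eta))^{-C}$. This holds for $\eta=\eta_0N^{-C'/d}$, with suitable absolute constants $\eta_0$ and $C'$. Lemma 5.6 gives (3.2).

*Proof of (3.1): the letters.* Put $k=\binom d2-2$, $J=\lceil N/k\rceil$ and $\delta=1/(4d^3)$. Fix $b$ of norm $\delta/2$. Put $\eta=(dN)^{-C_0}$, where $C_0$ is a large integer. Write
$$q_A(z)=\tfrac12z^\top Az-\langle b,z\rangle,\qquad y_A=A^{-1}b.$$

Let $A$ be as in Lemma 5.7. By averaging over translations, there is a grid of cubes of side $\eta$ such that $y_A$ lies within $\eta/(8d)$ of a cube boundary with probability at most $1/4$. Also $\mathbb P(\lambda_{\min}<\delta)\le1/4$. Let $\theta$ be $A$ conditioned on avoiding both events, so that $|y_A|\le1/2$.

The letters are the cubes meeting the ball of radius $1/2$, and $\pi(A)$ is the cube containing $y_A$. The centre $y$ of this cube satisfies $|Ay-b|\le\sqrt d\,\eta$. Conditioning at most doubles probabilities. By Lemma 5.7, the pair is $(k,16d^7\eta)$-hard.

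*Moving the minimizer to a grid point.* Divide each cube into fine cubes of side $\eta^2$. Let $c_A$ be the centre of the fine cube containing $y_A$.

For a letter $m$ with centre $\bar m$, let $\chi_m$ be a smooth product cutoff supported inside $m$ and equal to $1$ at distance at least $\eta/(16d)$ from its boundary. We can arrange that the *tilt functions* $\eta\chi_m(z)(z-\bar m)_i$ have Hessians of norm $O(d^3)$. For $m=\pi(A)$, their combination
$$\chi_m(z)\,\langle A(y_A-c_A),\,z-\bar m\rangle\tag{5.6}$$
has Hessian of norm $O(d^4\eta)\le\delta/2$. On the fine cube of $c_A$, adding it to $q_A$ produces $\frac12(z-c_A)^\top A(z-c_A)$ plus a constant.

*Replacing the quadratic.* For $\|A\|,\|A'\|\le1$, the Hessian of $\psi(z)\big(q_{A'}(z)-\frac12z^\top Az\big)$ is bounded by an absolute constant $K_0$.

Let $\phi$ be the compactly supported radial function whose radial derivative equals $2K_0(t-1)_+$ for $t\le4$, and then decreases with slope $-\delta/2$ until it reaches zero. The Hessian of a radial function with radial derivative $\varphi$ has eigenvalues $\varphi'(t)$ and $\varphi(t)/t$. So $\phi$ has the following properties:

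- It is constant for $|z|\le1$, convex for $|z|\le4$, and supported in a ball of radius $O(1/\delta)$.
- Its Hessian is at least $K_0I$ for $3\le|z|\le4$.
- Its Hessian lies between $-\delta I/2$ and $2K_0I$ almost everywhere.

Suppose $\delta I\preceq A,A'\preceq I$. Adding
$$\phi(z)+\psi(z)\big(q_{A'}(z)-\tfrac12z^\top Az\big)\tag{5.7}$$
to $\frac12z^\top Az$ gives a function with Hessian between $\delta I/2$ and $CI$. On the unit ball, this function equals $q_{A'}$ plus a constant. The expression (5.7) is affine in $A'$. It is a combination of the *transition functions* $\phi$, $\psi z_i$ and $\psi z_iz_{i'}$.

*Assembling the scales.* Put $s=\eta^3$. For sequences $w$ of fine centres, define
$$T_\emptyset(z)=sz,\qquad T_{wc}(z)=T_w(c+sz).$$
The block of a word $(m_1,\dots,m_j)$ carries the transition functions transplanted by every $T_{c_1\cdots c_j}$ with $c_i\in m_i$. For $j\ge1$, it also carries the tilt functions of $m_j$, transplanted by every $T_{c_1\cdots c_{j-1}}$ with $c_i\in m_i$. For large $C_0$, the transition functions attached to $wc$ are supported inside the image under $T_w$ of the fine cube of $c$. So, at each word length, only $O(d^2)$ of these functions are non-zero near any given point.

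Write $\theta_j=A_j$, $A_{-1}=I$ and $w_j=(c_{A_0},\dots,c_{A_{j-1}})$. In the block of $v_j$, plant (5.7) for $(A,A')=(A_{j-1},A_j)$, transplanted by $T_{w_j}$. For $j\ge1$, also plant (5.6) for $A=A_{j-1}$, transplanted by $T_{w_{j-1}}$. All other coefficients in this block are zero.

By induction, after blocks $0,\dots,j$ have been added to $H$, the function agrees up to a constant with the transplanted $q_{A_j}$ on the image of the unit ball under $T_{w_j}$. Its Hessian stays between $\delta I/2$ and $CI$ in the unit ball. Thus $x^\circ=T_{w_J}(y_{A_J})$. Conditions (a)–(c) of Lemma 5.6 hold with
$$\mathsf m=CJd^4,\qquad\varrho=\frac{s^{J+1}\eta}{8d},\qquad\log\mathsf n\le CdJ\log(1/\eta).$$
The condition on $p=16d^7\eta$ holds for large $C_0$. Lemma 5.6 gives $\log(1/\varepsilon)\le CJ\log(dN)$, which proves (3.1). ∎

*Proof of Theorem 3.3.* Put $d=\lfloor\ell\rfloor$, $\rho=d^{-a}$ and $\kappa=\min\{\lambda\rho^2,\sqrt r\rho\,2^{-d/4}\}$. For $g\in\mathcal F_d$, the loss
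$$x\mapsto\kappa\,g\big((P_dx-o_d)/\rho\big)$$
belongs to $\mathfrak G$. For small $\varepsilon$, we have $\kappa\ge\sqrt\varepsilon$. A PEO with error at most $\varepsilon$ therefore gives a linear scheme on $\mathcal F_d$ with accuracy $\sqrt\varepsilon$, $L$ rounds and $N=RL$ measurements.

Inequality (3.1) gives $N\ge c\ell^3/\log\ell$. Inequality (3.2) gives $L(\ell+\log N)\ge c\ell^2$. This proves the second assertion when $L\le\ell$, and that assertion is trivial when $L>\ell$.

If $f=0$, the activation is the identity. Then $P_dx_{t+1}$ is a fixed affine function of the samples taken so far. For the losses above, these samples depend on the states only through $P_dx_0,\dots,P_dx_t$. So $d$ linear measurements per layer simulate the PEO, whatever its rank is. Applying (3.1) with $N=dL$ gives $L\ge c\ell^2/\log\ell$. ∎
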